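# Exact Reduction of Chebyshev Approximation to $l^1$ Approximation Needs a Large Constant or a Large Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reductions between $l^1$ and $l^\infty$ linear approximation that keep the objective function up to an additive constant. Any number of additional variables is allowed. An $l^1$ problem with $m$ affine functions of $n$ variables has such a reduction to an $l^\infty$ problem with $C_nm$ functions and constant $0$. We prove that the converse is false. For fixed $0<\varepsilon<1$, large $m$ and $n\le m^{\varepsilon/20}$, some $l^\infty$ problem requires at least $m^{\varepsilon\sqrt n/60-5}$ functions, unless the constant exceeds $m^{1-\varepsilon}$ times the value of the objective function at the origin. With $m-1$ in place of $m^{1-\varepsilon}$, just $2m+1$ functions suffice.

**Key words** Linear approximation, Chebyshev approximation, least absolute deviations, extended formulations, lower bounds.

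Vaserstein (2006a) reduced $l^1$ approximation to $l^\infty$ approximation with a linear increase in size and asked about the opposite direction. He later gave a reduction in that direction too (Vaserstein, 2006b). Both reductions pass through matrix games and recover the optimal solutions. We show that the two directions are very different when the objective function has to be kept as well.

## Definitions

Let $f_1,\dots,f_m$ be affine functions of $x\in\mathbb R^n$. The *$l^\infty$ problem*, or *Chebyshev problem*, asks to minimize $F=\max|f_i|$. The *$l^1$ problem* asks to minimize $F=\sum|f_i|$. We call $m$ the *size* of the problem. The case $F(0)=0$ is trivial, so we scale the given problem to have $F(0)=1$.

Consider a second problem, with affine functions $g_1,\dots,g_N$ of $x$ and of additional variables $y$. Let $G$ be its objective function, and put $H(x)=\min_yG(x,y)$. We call it an *exact reduction with constant* $c\ge0$ if

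$$H(x)\ge F(x)+c\ \text{ for all }x,\qquad H(x)\le F(x)+c\ \text{ whenever }F(x)\le1.\tag{1}$$

If the last inequality holds only with $c+\gamma$ in place of $c$, we speak of a *reduction with error* $\gamma$.

The $g_j$ may depend on the given problem in any way, and the number of additional variables is not restricted. We may also impose linear equations which are solvable in $y$ for every $x$, since such equations can be eliminated.

An exact reduction preserves the optimal $x$. Its constant measures the loss of relative accuracy. Solving the new problem within a factor $1+\theta$ solves the given one with additive error at most $\theta(c+\min F)$.

## Statement of results

The direct reduction of an $l^1$ problem to $\max|f_1\pm\dots\pm f_m|\to\min$, mentioned by Vaserstein (2006a), is exact with $c=0$ and has size $2^{m-1}$.

A Chebyshev problem has two simple exact reductions to $l^1$ problems. The first is

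$$\frac12\sum_{i=1}^m\bigl(|y-f_i|+|y+f_i|\bigr)+(m-1)|1-y|\to\min.\tag{2}$$

This function equals $\sum\max(|y|,|f_i|)+(m-1)|1-y|$. It is at least $F+m-1$, with equality for $y=F\le1$. So (2) has size $2m+1$ and constant $m-1$.

For the second, let $L\subset\mathbb R^m$ be the linear span of the vectors $f(x)=(f_1(x),\dots,f_m(x))$, so that $\dim L\le n+1$. Let $v_j$ be the vertices of $L\cap[-1,1]^m$, and take

$$\sum|y_j|\to\min,\qquad\sum y_jv_j=f(x).\tag{3}$$

Here $c=0$, and for fixed $n$ the size is $O(m^{\lfloor(n+1)/2\rfloor})$ by the upper bound theorem (McMullen, 1970).

Thus (2) has a constant of order $m$, while the size bound for (3) has an exponent that grows with $n$. Our main result says that these two defects cannot both be avoided.

**Theorem 1.** *Let $0<\varepsilon<1$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $1\le n\le m^{\varepsilon/20}$. There is a Chebyshev problem with $m$ functions of $n$ variables such that every exact reduction of it to an $l^1$ problem with constant $c\le m^{1-\varepsilon}$ has size*

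$$N\ge m^{\varepsilon\sqrt n/60-5}.$$

*The same holds for reductions with error $m^{-\varepsilon}$.*

So for $c\le m^{1-\varepsilon}$ there is no bound $N\le C_nm^k$ with $k$ independent of $n$. For $n=\lfloor m^{\varepsilon/20}\rfloor$ and large $m$, the size must exceed $\exp(m^{\varepsilon/40})$. In the other direction there is no such obstacle.

**Theorem 2.** *Every $l^1$ problem with $m$ functions of $n$ variables has exact reductions to Chebyshev problems*

*(a) with constant $n$ and at most $2m$ functions of at most $m+n-1$ variables;*

*(b) with constant $0$ and at most $C_nm$ functions, where $C_n$ depends only on $n$.*

The reduction of Vaserstein (2006a) uses $6m+4n+4$ functions of $3m+2n+1$ variables. A trace of the asymmetry is visible in Vaserstein (2006b). There a symmetric game with $k$ strategies and largest payoff $1$ becomes a Chebyshev problem with optimal value $1$, but an $l^1$ problem with optimal value $2k$. Theorem 1 does not apply to reductions which keep only the optimal solutions.

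The closest lower bounds that we know concern extended formulations, that is, linear programs with additional variables. Kwan, Sauermann and Zhao (2022) found polytopes of dimension $m^{o(1)}$ with at most $m$ facets whose extended formulations need $m^{1-o(1)}$ inequalities. Counting inequalities cannot give Theorem 1, because a Chebyshev problem is already a linear program with $2m$ inequalities. For $c=0$, the classical type and cotype estimates (see Milman and Schechtman, 1986) give lower bounds exponential in $n$, but these do not grow with $m$.

Our proof borrows several ideas. The passage to a nonnegative factorization is that of Yannakakis (1991). Squared inner products were used as slacks by Fiorini et al. (2015) and Fawzi (2018). Lemmas 1 and 2 are corruption bounds in the sense of Razborov (1992), and Braun et al. (2012) applied such bounds to factorizations. The conditioning in Lemma 1 is a standard device of information complexity; see Bar-Yossef et al. (2004). Lemma 3 combines the multiplicative updates of Littlestone (1988) with the compression argument of Littlestone and Warmuth (1986).

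## Proof of Theorem 1

The bound is trivial when $\sqrt n\le300$, so we assume that $\sqrt n>300$. Put

$$q=\lfloor\sqrt n/3\rfloor,\qquad t=m^{-\varepsilon/4},\qquad\delta=\frac t{16q},\qquad\eta=m^{-\varepsilon q/20},\qquad\gamma=m^{-\varepsilon}.$$

Then $100\le q\le m^{\varepsilon/40}$. Below, "large $m$" refers to a threshold depending only on $\varepsilon$. For large $m$,

$$120qt\le m^{-\varepsilon/5},\qquad\gamma\le\frac{\delta^2}{q^2},\qquad\frac{t^3}{512q^4}\ge2m^{-0.9\varepsilon}.\tag{4}$$

Let $S^3$ be the unit sphere in $\mathbb R^4$, and let $\Omega=(S^3)^q\subset\mathbb R^{4q}$. Both carry the uniform probability measure. All functions on these spaces are assumed to be Borel.

Our Chebyshev problem is

$$\max_{1\le i\le m}|f_i(X)|\to\min,\qquad f_i(X)=1-(p^i)^TXp^i,\tag{5}$$

where $X$ is an unknown symmetric $4q\times4q$ matrix. The points $p^1,\dots,p^m\in\Omega$ will be chosen in Lemma 3. There are $2q(4q+1)\le n$ variables. We add unused variables to get exactly $n$, and set them to $0$ in what follows. For $v\in\Omega$ and $X_v=vv^T/q^2$ we have

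$$1-f_i(X_v)=(v\cdot p^i)^2/q^2\in[0,1],\qquad\text{hence}\quad F(X_v)\le1.\tag{6}$$

A reduction will express these numbers through products $a(v)b(p)$. We first show that such a product can hardly separate the pairs with $v\cdot p$ near $t$ from those with $v\cdot p$ near $0$.

For $|\tau|<1$, let $\nu_\tau$ be the rotation-invariant probability measure on the pairs $(v,p)\in S^3\times S^3$ with $v\cdot p=\tau$. Both of its marginals are uniform. We write $\nu(h)$ for $\int h\,d\nu$.

By the Funk–Hecke formula (Müller, 1966), averaging over $\{p:v\cdot p=\tau\}$ multiplies a spherical harmonic of degree $d$ by

$$\lambda_d=\frac{\sin(d+1)\theta}{(d+1)\sin\theta},\qquad\tau=\cos\theta.$$

We have $|\lambda_d|\le1$, and the derivative of $\lambda_d$ in $\theta$ is $(\cos(d+1)\theta-\lambda_d\cos\theta)/\sin\theta$. So its derivative in $\tau$ is at most $2/(1-\tau^2)$ in absolute value. Since $t\le1/(2q)$, all complex $\alpha,\beta\in L^2(S^3)$ satisfy

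$$\bigl|(\nu_\tau-\nu_{\tau-t})\bigl(\alpha(v)\beta(p)\bigr)\bigr|\le\rho\,\|\alpha\|_2\|\beta\|_2\qquad\text{for }|\tau|\le1-1/q,\tag{7}$$

where $\rho=4qt$. On $q$ spheres this error can be raised to a power proportional to $q$.

**Lemma 1.** *Let $|\tau_k|\le1-1/q$ for $k=1,\dots,q$. Let $\nu=\nu_{\tau_1}\times\dots\times\nu_{\tau_q}$, a measure on $\Omega\times\Omega$. Let $\nu^k$ be the same product with $\tau_k-t$ in place of $\tau_k$. For all $a,b:\Omega\to[0,1]$, the function $ab=a(v)b(p)$ satisfies*

$$\nu(ab)\le\frac4q\sum_{k=1}^q\nu^k(ab)+\eta.$$

*Proof.* Put $z=\nu(ab)$ and $K=1/(4\rho)$. We may assume that $z>\eta$. By (4), $30\rho<1$ and $\eta\ge(30\rho)^{q/4}$. Since $\ln7.5>2$, it follows that

$$\ln(1/z)\le q(\ln K-2)/4.\tag{8}$$

Let $\mu$ be the probability measure with density $ab/z$ with respect to $\nu$. Its relative entropy with respect to $\nu$ is at most $\ln(1/z)$.

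Fix $k$, and put $R=(v_1,\dots,v_{k-1},p_{k+1},\dots,p_q)$. Under $\nu$ and $\nu^k$, the variable $R$ has the same law and is independent of $(v_k,p_k)$. Given $R,v_k,p_k$, the tuples $(v_l)_{l>k}$ and $(p_l)_{l<k}$ are independent, and their laws depend only on $R$. So the conditional expectation of $ab$ is a product $\alpha_R(v_k)\beta_R(p_k)$, the same for both measures.

Put $z_R=\nu_{\tau_k}(\alpha_R\beta_R)$. When $z_R>0$, put $h=\alpha_R\beta_R/z_R$. Under $\mu$, this is the conditional density of $(v_k,p_k)$ given $R$, with respect to $\nu_{\tau_k}$. The law of $R$ under $\mu$ has density $z_R/z$ with respect to its law under $\nu$. Therefore

$$\nu^k(ab)\ge z\,E_\mu\,\nu_{\tau_k-t}(h).\tag{9}$$

For fixed $R$, let $h_1(v_k)$ and $h_2(p_k)$ be the marginal densities of $h\,d\nu_{\tau_k}$. Put

$$s=K\sqrt{h_1h_2},\qquad\varphi=\min(h,s^2/h),$$

with $\varphi=0$ where $hs=0$. Where $hs>0$, we have

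$$\varphi=s\,e^{-|\ln(h/s)|}=\int_{-\infty}^\infty s\,(h/s)^{\sqrt{-1}\,\xi}\frac{d\xi}{\pi(1+\xi^2)}.$$

For every $\xi$, the function $s(h/s)^{\sqrt{-1}\,\xi}$, extended by zero, is $K$ times a product of a function of $v_k$ and a function of $p_k$. Both factors have $L^2$ norm at most $1$. Also $0\le\varphi\le h$, and $\varphi=h$ where $h\le s$. So (7) gives

$$\nu_{\tau_k-t}(h)\ge\nu_{\tau_k}(\varphi)-K\rho\ge\mu(h\le s\mid R)-\frac14.\tag{10}$$

It remains to bound the probability that $h>s$. In this event $h/h_2>K$ or $h/h_1>K$.

Put $I_k=E_\mu\ln(h/h_2)$. This is the conditional relative entropy, of $\mu$ with respect to $\nu$, of $v_k$ given $v_1,\dots,v_{k-1},p_k,\dots,p_q$. Conditioning also on $p_1,\dots,p_{k-1}$ does not change the law of $v_k$ under $\nu$. By convexity, it can only increase this relative entropy. The chain rule now gives $\sum_kI_k\le\ln(1/z)$.

Since $-u\ln u\le1/2$ for $u>0$, the negative part of $\ln(h/h_2)$ has $\mu$-expectation at most $1/2$. Hence, by Markov's inequality,

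$$\mu(h/h_2>K)\le\frac{I_k+1/2}{\ln K}.$$

The same argument applies to $h/h_1$, with $v$ and $p$ exchanged and the order of the indices reversed. By (8), the average over $k$ of $\mu(h>s)$ is at most

$$\frac{2\ln(1/z)/q+1}{\ln K}\le\frac12.$$

By (9) and (10), the average of $\nu^k(ab)$ is at least $z/4$. ∎

Now we let the numbers $\tau_k=v_k\cdot p_k$ vary. Define two disjoint subsets of $\Omega\times\Omega$:

$$U=\{|v\cdot p-t|\le\delta,\ \ |\tau_k|\le1-1/q\text{ for all }k\},\qquad V=\{|v\cdot p|\le\delta\}.$$

Let $U_p,V_p\subset\Omega$ be their sections at $p$. For a function $a$ on $\Omega$ and a set $W\subset\Omega$, write $a(W)=\int_Wa$.

For fixed $p$ and uniform $v$, the $\tau_k$ are independent with density $\omega(\tau)=(2/\pi)\sqrt{1-\tau^2}<1$. The measures of the sections satisfy

$$|V_p|\le2\delta,\qquad|U_p|\ge\frac\delta{4q}.\tag{11}$$

The first bound holds because the density of $\sum\tau_k$ is at most $1$.

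For the second, let $\psi$ be the $q$-fold convolution of the restriction of $\omega$ to $|\tau|\le1-1/q$. It is even and nonincreasing on $[0,\infty)$, since convolution preserves this class of functions. It is at most $1$, vanishes outside $[-q,q]$, and has integral at least $1-2\sqrt{2/q}\ge1/2$. Its integral over $[-2t,2t]$ is at most $4t\le1/4$. So $\psi(2t)\ge1/(8q)$, and $|U_p|\ge2\delta\,\psi(2t)\ge\delta/(4q)$.

Call a point $p$ *exceptional* for a function $a$ if

$$a(U_p)-6a(V_p)>m^3\eta.$$

**Lemma 2.** *For every $a:\Omega\to[0,1]$, the exceptional points have measure at most $m^{-3}$.*

*Proof.* The uniform measure on $\Omega\times\Omega$ is the mixture of the measures $\nu$ with weight $\prod\omega(\tau_k)\,d\tau_k$. Integrate Lemma 1 over the vectors $(\tau_k)$ allowed in $U$. Replacing one $\tau_k$ by $\tau_k-t$ gives a vector allowed in $V$. Moreover $\omega(\tau_k)\le\sqrt2\,\omega(\tau_k-t)$, because $1+\tau_k\ge1/q\ge2t$. Since $4\sqrt2<6$, we obtain

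$$\int b(p)\bigl(a(U_p)-6a(V_p)\bigr)\,dp\le\eta$$

for every $b:\Omega\to[0,1]$. Take $b$ to be the indicator of the exceptional points. ∎

Next we pass from all of $\Omega$ to $m$ points. The difficulty is that $a$ will be chosen after the points.

**Lemma 3.** *For large $m$, there are $p^1,\dots,p^m\in\Omega$ with the following property. Put $D_i(a)=a(U_{p^i})-24a(V_{p^i})$. Then every $a:\Omega\to[0,1]$ satisfies*

$$\sum_{i=1}^m\max(D_i(a),0)\le m^{\varepsilon/20}a(\Omega)+5m^4\eta.\tag{12}$$

*Proof.* To *update* a function $w:\Omega\to(0,1]$ at $p$, replace it by $\min(1,13w/12)$ on $U_p$ and by $w/2$ on $V_p$. Every sequence of indices $i_1,\dots,i_r$, with repetitions allowed, defines a function: start with the constant $\eta$ and update at $p^{i_1},\dots,p^{i_r}$ in turn.

Choose the points independently and uniformly. The function defined by a given sequence is independent of the points whose indices do not occur in it. By Lemma 2, the probability that at least $r+1$ of those points are exceptional for it is at most $m^{r+1}m^{-3(r+1)}$. There are $m^r$ sequences of length $r$, and $\sum_{r\ge0}m^{-r-2}<1$. So we can fix the points in such a way that, for every $r\ge0$ and every sequence of length $r$, the resulting function has at most $2r$ exceptional indices.

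Now let $a$ be given. Take $\lambda\ge4m^3\eta$, and put $B=\{i:D_i(a)\ge\lambda\}$. Start with $w=\eta$. As long as some $p^i$ with $i\in B$ is not exceptional for $w$, update $w$ at this point. Consider

$$\Phi=\int\bigl(a\ln(1/w)+w\bigr)\ge0.$$

Its initial value is $\Phi_0=a(\Omega)\ln(1/\eta)+\eta$.

Since $a\le1$, the integrand is increasing in $w$ for $w\ge1$, so truncation at $1$ cannot increase it. Thus an update changes the integrand by at most $w/12-a/24$ on $U_{p^i}$, and by at most $a-w/2$ on $V_{p^i}$. The change in $\Phi$ is therefore at most

$$\frac{w(U_{p^i})-6w(V_{p^i})}{12}-\frac{D_i(a)}{24}\le\frac{m^3\eta}{12}-\frac\lambda{24}\le-\frac\lambda{48}.$$

So the process stops after $r\le48\Phi_0/\lambda$ updates. At that time every index in $B$ is exceptional, and hence $|B|\le96\Phi_0/\lambda$.

It follows that the $k$-th largest of the numbers $D_i(a)$ is at most $\max(4m^3\eta,\,96\Phi_0/k)$. The left side of (12) is then at most

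$$4m^4\eta+96(1+\ln m)\Phi_0.$$

Since $\ln(1/\eta)\le m^{\varepsilon/40}\ln m$, this gives (12) for large $m$. ∎

We use these points in (5). Suppose that $G=\sum_{j=1}^N|g_j|$ is a reduction of (5) with constant $c\le m^{1-\varepsilon}$ and error $\gamma$.

For each $i$, the convex piecewise linear function $G-f_i-c$ is nonnegative. So it attains its minimum $e_i\ge0$, and $0$ is a subgradient at a point of minimum. This gives numbers $u_{ij}\in[-1,1]$ such that

$$\sum_ju_{ij}g_j=f_i+c+e_i$$

identically in $X$ and $y$.

For $v\in\Omega$, evaluate the $g_j$ at $X_v$ and at the optimal $y$ of least Euclidean norm. This choice is semialgebraic, hence Borel. Let $g_j^+(v)$ and $g_j^-(v)$ be the positive and negative parts of these values. Their total sum is $H(X_v)$, so (6) gives

$$\frac{(v\cdot p^i)^2}{q^2}+\gamma=\bigl(1+c+\gamma-H(X_v)\bigr)+e_i+\sum_j\Bigl(g_j^+(v)(1-u_{ij})+g_j^-(v)(1+u_{ij})\Bigr).$$

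All terms on the right are nonnegative. The left side is at most $2$, so each of the first two terms is at most $2$. Also $H(X_v)\le c+2$. Thus

$$\frac{(v\cdot p^i)^2}{q^2}+\gamma=\sum_{l=1}^{2N+2}a_l(v)\,b_{il},\tag{13}$$

where

$$0\le b_{il}\le1,\qquad a_l\ge0,\qquad\sum_la_l(v)\le2c+8\le M:=10m^{1-\varepsilon}.$$

The bound on $\sum a_l$ is the only place where we use that the constant is small.

Apply $D_i$ to both sides of (13). On $U_{p^i}$ the left side is at least $t^2/(4q^2)$, and on $V_{p^i}$ it is at most $2\delta^2/q^2$. By (11) and (4), the result is at least

$$\frac\delta{q^2}\Bigl(\frac{t^2}{16q}-96\delta^2\Bigr)\ge\frac{t^3}{512q^4}\ge2m^{-0.9\varepsilon}.$$

Now sum over $i$ and apply (12) to each function $a_l/M$. We get

$$2m^{1-0.9\varepsilon}\le m^{\varepsilon/20}M+5(2N+2)Mm^4\eta.$$

For large $m$, the first term on the right is at most $m^{1-0.9\varepsilon}$. Since $2N+2\le4N$, we conclude that, for large $m$,

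$$N\ge\frac{m^{0.1\varepsilon}}{200\,m^4\eta}\ge m^{\varepsilon q/20-4}\ge m^{\varepsilon\sqrt n/60-5}.$$

This proves Theorem 1.

## Proof of Theorem 2

Now $F=\sum|f_i|$. We discard the functions that vanish identically.

We begin with weights familiar from sampling for $l^1$ regression (Dasgupta et al., 2009). Give the span $L$ of the vectors $f(x)$ the $l^1$ norm. By Auerbach's lemma, it has a basis of unit vectors $b^1,\dots,b^r$ whose coordinate functionals have norm $1$. Put $s_i=\sum_l|b^l_i|$. Then

$$s_i>0,\qquad|f_i(x)|\le s_iF(x),\qquad\sum s_i=r\le n+1.\tag{14}$$

Let $I$ be a nonempty set of indices and $\ell$ an affine function. Put $s_I=\sum_{i\in I}s_i$ and $w_i=s_i/s_I$. Consider the $2|I|$ affine functions

$$y_i\pm f_i/w_i\quad(i\in I),\qquad\text{where}\quad\sum_{i\in I}w_iy_i=\ell.\tag{15}$$

Their absolute values are all at most $T$ exactly when $|y_i|\le T-|f_i|/w_i$ for all $i\in I$. Such $y_i$ exist exactly when all these bounds are nonnegative and $|\ell|\le T-\sum_I|f_i|$. So the minimum over $y$ of the largest absolute value in (15) is

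$$\max\Bigl(|\ell|+\sum_{i\in I}|f_i|,\ \ \max_{i\in I}|f_i|/w_i\Bigr).\tag{16}$$

By (14), the second entry in (16) is at most $s_IF$.

For (a), let $I$ contain all indices and let $\ell$ be the constant $n$. The first entry in (16) is $n+F$. The second is at most $(n+1)F$, which does not exceed $n+F$ when $F\le1$. This is (1) with $c=n$. The equation in (15) eliminates one variable.

For (b), we use the cutting lemma (Chazelle and Friedman, 1990; see Matoušek, 1992, for weights). Given finitely many hyperplanes in $\mathbb R^n$ with positive weights and a number $k>1$, one can cover $\mathbb R^n$ by $O_n(k^n)$ closed, possibly unbounded, full-dimensional simplices with the following property: the hyperplanes meeting the interior of any one simplex carry at most $1/k$ of the total weight.

Apply this with $k=n+1$ to the hyperplanes $f_i=0$ of the nonconstant functions, with weights $s_i$. The number of simplices is bounded in terms of $n$. For a simplex $\Delta$, let $I$ be the set of indices of the hyperplanes meeting its interior. Then $s_I\le1$.

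For $i\notin I$, choose a sign $\sigma_i$ such that $\sigma_if_i\ge0$ on $\Delta$, and put $\ell=\sum_{i\notin I}\sigma_if_i$. Take the functions (15), or the single function $\ell$ if $I$ is empty. By (16), the resulting minimum is at most $F$ everywhere and equals $F$ on $\Delta$.

Finally, put together the functions for all the simplices, using separate additional variables for each simplex. Then $H=F$ everywhere, and each simplex contributes at most $2m$ functions. This proves Theorem 2.

**Remark.** The dependence on $n$ in Theorem 2 cannot be removed. Take $m=n$ and $f=x-x^0$ with $\|x^0\|_1=1$. Every exact reduction of $\|f\|_1\to\min$ to a Chebyshev problem satisfies

$$N\ge2^{n/(c+1)-1}.\tag{17}$$

To see this, fix an optimal $y$ at each of the $2n$ points where $f$ is plus or minus a coordinate vector. For each of the $2N$ functions $g=\pm g_j$, denote its values there by $g(i,\pm)$. They lie in $[-c-1,c+1]$. Put $I_g=\{i:g(i,+)\ne g(i,-)\}$.

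For a sign vector $\sigma$, the function $G-\sigma\cdot f-c$ has minimum $0$. So some convex combination of the functions $g$ is identically $c+\sigma\cdot f$. Every $g$ occurring in it has $g(i,\sigma_i)=c+1$ for all $i$, and therefore determines $\sigma$ on $I_g$.

For each $i$, the average of $g(i,\sigma_i)-g(i,-\sigma_i)$ in this combination is $2$. So the functions with $i\in I_g$ have total weight at least $1/(c+1)$. Hence some $g$ occurring in it has $|I_g|\ge n/(c+1)$. Such a $g$ serves at most $2^{n-n/(c+1)}$ of the $2^n$ sign vectors, and (17) follows.

In particular, polynomial size requires $c$ of order at least $n/\log n$ for this problem. For $c=0$, (17) shows that the direct reduction with $2^{m-1}$ functions is optimal for it, however many variables are added.

**Remark.** For $c=0$ and fixed large $n$, Theorem 1 and (3) place the worst-case exponent of $m$ between a constant multiple of $\sqrt n$ and $(n+1)/2$. We have not determined its order of growth.
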